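# Linearly Constrained Kalman Filtering At A Finite Cumulative Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly constrained Kalman filter (LCKF) is insensitive to a prescribed family of modelling errors, but it pays for this at every time step with a larger mean squared error (MSE) than the Kalman filter (KF). We show that a nonlinear recursion makes the total price finite. Assume independent nondegenerate noises with bounded twelfth moments, a LCKF with bounded error covariance, and a nonvanishing cost for each block of constraints. We construct a filter whose cumulative MSE, on every horizon, exceeds that of the LCKF by at most $\epsilon$, and exceeds by $O(\log(1/\epsilon))$ that of the LCKF which keeps only the constraints actually needed. The modelling errors may have any size if they depend weakly on the latest noise samples. For Gaussian noises and deterministic errors we also study the smallest possible price. If the gap between the LCKF and KF covariances has rank one or two, then under convergence and invertibility conditions this price is asymptotic to an explicit multiple of $\log(1/\epsilon)$ or $\log\log(1/\epsilon)$, respectively. From rank three on, it is finite even for $\epsilon=0$.

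## 1 Introduction

Let a linear discrete state-space (LDSS) model be perturbed by an unknown *mismatch* sequence $d=\{d_k\}$:

$$x_k=F_{k-1}x_{k-1}+w_{k-1}+T_kd_k, \tag{1a}$$

$$y_k=H_k(F_{k-1}x_{k-1}+w_{k-1})+v_k+\Delta_kd_k, \tag{1b}$$

where $k\ge1$, $x_k$ is the state, $y_k$ is the measurement, $w_{k-1}$ and $v_k$ are noises, and all matrices are known. The nominal model is $d=0$. Sensor faults, unknown inputs and errors in the system matrices can be written in this form. A filter $\hat x$ is any sequence of measurable functions $\hat x_k(y_1,\dots,y_k)$, and we assess it by its cumulative mean squared error (MSE):

$$R_n(\hat x;d)=\sum_{k=1}^nE|\hat x_k-x_k|^2 .$$

The Kalman filter (KF) is the best linear filter for the nominal model. On an unstable model, however, an arbitrarily small error in the state matrix can make its error diverge [2]. The linearly constrained KF (LCKF) of Chaumette and Vincent [1] imposes $K_k\Delta_k=T_k$ on the gain, which removes $d$ from the estimation error [3]. Related filters appear in [4]–[6]. The cumulative MSE $R^c_n$ of the LCKF is thus the same for all $d$.

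The drawback, stressed in [1], is that constraints use degrees of freedom. The MSE rises at every step, including when the feared mismatch is absent. No linear filter with a finite worst-case MSE avoids this loss (Section 3.1).

The conflict between nominal efficiency and worst-case risk is classical for a single estimate [7]–[9]. In filtering, multiple-model methods [10] rely on a stochastic model for each alternative. The James–Stein state filter [11] takes as its safeguard the estimator built from the current measurement. Universal filters [12], [13] compete with finite impulse response filters on bounded signals, with a regret logarithmic in the horizon. To our knowledge, no existing result keeps the guarantee of the LCKF while losing only a bounded total amount to the KF.

Our purpose is to show that this is possible and to compute that amount. Call a filter *$\epsilon$-safe* on a class of mismatches if:

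$$R_n(\hat x;d)\le R^c_n+\epsilon\quad\text{for every } n \text{ and every } d \text{ in the class.} \tag{2}$$

The allowance $\epsilon$ is a total over the whole horizon. Under the regularity assumption (A) of Section 2 we obtain three results.

- **Theorem 1.** If each block of constraints has a nonvanishing cost, an $\epsilon$-safe recursive filter pays only for the constraints that are needed, plus $O(\log(1/\epsilon))$ in total. The noises need not be Gaussian and the model need not be stable. The mismatch may be unbounded and state dependent, provided that it depends weakly on the latest noise samples.
- **Theorem 2.** For Gaussian noises and deterministic mismatch, an $\epsilon$-safe filter loses a bounded total amount to the KF for *every* mismatch.
- **Theorem 3.** In the same setting, let $r$ be the largest rank of the gap between the LCKF and KF covariances. The smallest total loss is finite at $\epsilon=0$ if $r\ge3$. For $r=1,2$, under convergence and invertibility conditions, we find its exact asymptotics as $\epsilon\to0$, leading constant included.

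Several tools are borrowed. Weighting estimators by Stein's unbiased risk estimate [14] follows Leung and Barron [15], and the quadratic term in our weights is a discounted form of $Q$-aggregation [16]. Protecting one reference strategy by an unbalanced initial weight is an idea from online learning [17]. The threshold three is that of James and Stein [18], and our lower bound uses the method of Blyth [19] and Brown [20]. The additional difficulty in filtering is memory: the data which set the weights are correlated with the current error. This memory determines the constant in Theorem 3.

Sections 2 and 3 give the notations and the background. Section 4 proves Theorem 1 and Section 5 proves Theorems 2 and 3. Section 6 contains examples and shows why two of our restrictions are necessary.

## 2 Notations and signal model

Vectors and matrices are real and have fixed dimensions. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, the $L^p$ norm is $\|\cdot\|_p$, and $\Delta^+$ is the pseudoinverse. Symmetric matrices are compared in the semidefinite order.

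Put $\omega_0=x_0-E[x_0]$ and $\omega_k=(w_{k-1},v_k)$. Let $\mathcal F_k$ be generated by $\omega_0,\dots,\omega_k$ (trivial if $k<0$), and let $E_k=E[\,\cdot\,|\mathcal F_k]$. We assume throughout:

**(A)** The $\omega_k$ are independent and centred, and $\sup_kE|\omega_k|^{12}<\infty$. Their covariances and $E[x_0]$ are known, and the covariances are uniformly positive definite for $k\ge1$. Each $\Delta_k$ has full column rank. The sequences $F_k,H_k,T_k,\Delta_k,\Delta_k^+$ and the error covariance of the LCKF are bounded.

The letter $C$ denotes finite constants which depend only on the nominal model and the constraints, and may change from line to line.

### 2.1 Equivalent linear observation model

Stack $y_1,\dots,y_k$ into $\bar y_k$ and $d_1,\dots,d_k$ into $\bar d_k$. By linearity:

$$\bar y_k=\bar y_k^\circ+\Lambda_k\bar d_k,\qquad x_k=x_k^\circ+\Gamma_k\bar d_k,$$

where $^\circ$ marks the nominal model driven by the same noises. Block $j$ of $\Gamma_k$ is $F_{k-1}\cdots F_jT_j$. The matrix $\Lambda_k$ is block lower triangular, with diagonal blocks $\Delta_j$ and blocks $H_iF_{i-1}\cdots F_jT_j$ for $i>j$. These are the constraint matrices of [1, §4.3].

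## 3 Background on linearly constrained filters

### 3.1 Linearly constrained KF (LCKF)

Split $d_k$ into $q\ge1$ blocks $d^1_k,\dots,d^q_k$, and split the columns of $\Delta_k$ and $T_k$ accordingly. For $J\subseteq\{1,\dots,q\}$, the LCKF with constraint set $J$ starts from $E[x_0]$ and follows:

$$\hat x^J_k=F_{k-1}\hat x^J_{k-1}+K^J_k\big(y_k-H_kF_{k-1}\hat x^J_{k-1}\big).$$

Its nominal error covariance is:

$$P^J_k=\Phi^J_kP^J_{k-1}(\Phi^J_k)^T+N^J_k\,\mathrm{Cov}(\omega_k)\,(N^J_k)^T, \tag{3}$$

where $\Phi^J_k=(I-K^J_kH_k)F_{k-1}$ and $N^J_k=[\,I-K^J_kH_k,\ -K^J_k\,]$. The KF is $J=\emptyset$. The superscript $c$ stands for the complete set, so that $R^c_n=\sum_{k\le n}\mathrm{tr}P^c_k$.

We use two results of [1, §4].

1. The gain $K^J_k$ minimizes (3), in the semidefinite order, subject to $K\Delta^a_k=T^a_k$ for $a\in J$.
2. Among all affine functions of $\bar y_k$ whose linear part $\bar K$ satisfies $\bar K\Lambda_k=\Gamma_k$, the estimate $\hat x^c_k$ has the smallest nominal error covariance.

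An affine estimate whose MSE is bounded over all deterministic $d$ must satisfy $\bar K\Lambda_k=\Gamma_k$. It therefore loses at least $\mathrm{tr}(P^c_k-P^\emptyset_k)$ to the KF at each step of the nominal model.

### 3.2 Error breakdown and stability

The error is $x_k-\hat x^J_k=z^J_k+b^J_k$, where $z^J_0=\omega_0$, $b^J_0=0$ and:

$$z^J_k=\Phi^J_kz^J_{k-1}+N^J_k\omega_k,\qquad b^J_k=\Phi^J_kb^J_{k-1}+(T_k-K^J_k\Delta_k)d_k .$$

Write $\Phi^J_{k,j}=\Phi^J_k\cdots\Phi^J_{j+1}$. We omit the superscript $c$ on $z$ and $\Phi$.

By induction, $P^J_k\le P^c_k\le CI$. Since $N^J_k[I,\,-H_k^T]^T=I$, the last term of (3) is at least $C^{-1}I$. It is also at least $C^{-1}K^J_k(K^J_k)^T$, so the gains are bounded. Hence $\Phi^J_kP^J_{k-1}(\Phi^J_k)^T\le\rho^2P^J_k$ for some $\rho\in(0,1)$, and $P_k^J\ge C^{-1}I$ for $k\ge1$. It follows that:

$$\|\Phi^J_{k,j}\|\le C\rho^{k-j},\qquad |b^J_k|^2\le C\sum_{a\notin J}\sum_{j\le k}\rho^{k-j}|d^a_j|^2. \tag{4}$$

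Define the noise envelope:

$$M_k=1+\sum_{l=0}^k\rho^{k-l}|\omega_l| .$$

Consider any $\chi_k=\sum_{l\le k}A_{k,l}\omega_l$ with $\|A_{k,l}\|\le C\rho^{k-l}$, for instance $z^J_k$. Since $\chi_k-E_j\chi_k$ is independent of $\mathcal F_j$, we have for $0\le j\le k$:

$$|E_j\chi_k|\le C\rho^{k-j}M_j,\qquad \big|E_j|\chi_k|^2-E|\chi_k|^2\big|\le C\rho^{k-j}M_j^2. \tag{5}$$

Finally, if $f^T\Lambda_k=0$, adding a multiple of $f^T\bar y_k$ to any entry of $\hat x^c_k$ preserves the constraints. Optimality then forces $\mathrm{Cov}(f^T\bar y^\circ_k,z_k)=0$, that is:

$$\mathrm{range}\,\mathrm{Cov}(\bar y^\circ_k,z_k)\subseteq\mathrm{range}\,\Lambda_k. \tag{6}$$

## 4 Adaptive constraints combination for LDSS models

### 4.1 The combined filter

In this section we assume that every block of constraints has a cost:

**(B)** There are $\mu>0$ and $k_0$ such that $\mathrm{tr}P^J_k-\mathrm{tr}P^I_k\ge\mu$ whenever $I\subsetneq J$ and $k\ge k_0$.

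Let $\mathcal D(h,\gamma)$ be the class of adapted, square integrable mismatches such that, for every $k$:

$$|d_k-u_k|\le\gamma M_k\quad\text{for some }\mathcal F_{k-h}\text{-measurable }u_k .$$

There is no bound on $u_k$. The class contains all deterministic sequences and, as shown in Section 6.1, all small errors in the system matrices.

The innovation of the LCKF gives an estimate of the mismatch:

$$\hat d_k=\Delta^+_k(y_k-H_kF_{k-1}\hat x^c_{k-1})=d_k+\nu_k,$$

where $\nu_k=\Delta_k^+(H_kF_{k-1}z_{k-1}+H_kw_{k-1}+v_k)$ satisfies (5). Put $\sigma^a_k=E|\nu^a_k|^2$. Each block $a$ receives a weight $g^a_k$ in favour of releasing its constraint:

$$\ell^a_k=\ell^a_{k-1}+\eta\big(\sigma^a_k+\kappa-|\hat d^a_k|^2\big),\qquad g^a_k=\frac1{1+e^{-\ell^a_k}}, \tag{7}$$

starting from $g^a_0=g_0\in(0,1/2]$. The combined filter is:

$$\hat x_k=\sum_I\lambda^I_k\hat x^I_k,\qquad \lambda^I_k=\prod_{a\in I}(1-g^a_k)\prod_{a\notin I}g^a_k. \tag{8}$$

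It runs $2^q$ linear filters and $q$ scalar recursions, and it does not use the horizon.

**Theorem 1.** *Assume (A) and (B). There are $\kappa,\eta,\gamma>0$, an integer $h\ge1$ and a constant $C$ with the following property. For every $\epsilon\in(0,1/2]$ one can choose $g_0$ so that (8) is $\epsilon$-safe on $\mathcal D(h,\gamma)$ and, for every $d\in\mathcal D(h,\gamma)$, every $J$ and every $n$:*

$$R_n(\hat x;d)\le R_n(\hat x^J;d)+C\log\frac1\epsilon+C\sum_{a\notin J}\sum_{k\le n}E|d^a_k|^2. \tag{9}$$

If the mismatch is confined to the blocks in $J$, the last term vanishes, however large that mismatch is. For $d=0$, the loss to the KF summed over all times is at most $C\log(1/\epsilon)$.

The proof occupies the remainder of the section. Put $\bar\sigma=1+\sup_{a,k}\sigma^a_k$. For $\kappa\in(0,1)$, to be fixed at the end, take:

$$\eta=\kappa^3,\qquad\gamma=\kappa,\qquad\rho^h\le\kappa^3,$$

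with $\kappa$ small enough that $e^{\eta\bar\sigma}\le\min(2,\rho^{-1/2})$. Within the proof, $C$ does not depend on $\kappa$ while $C_\kappa$ may. Neither depends on $g_0$, $n$ or $d$. In Sections 4.2–4.4 we fix a block and omit its index.

### 4.2 Slowly increasing weights

Define:

$$G=\sum_{k=0}^nE[g_k],\qquad V=\sum_{k=1}^nE\big[|g_k-g_{k-1}|M_k^2\big].$$

A weight may drop abruptly, but it can only rise slowly. Indeed $\log g_k$ is an increasing 1-Lipschitz function of $\ell_k$, so that:

$$g_k\le e^{\eta\bar\sigma}g_{k-1}\le2g_{k-1},\qquad g_k\le\rho^{-(k-j)/2}g_j\quad(j\le k). \tag{10}$$

We have $M_k^4\le C(1+\sum_l\rho^{k-l}|\omega_l|^4)$. In the product of $g_{k-1}$ with term $l\ge1$, bound $g_{k-1}$ by $\rho^{-(k-l)/2}g_{l-1}$, which is independent of $\omega_l$. For $l=0$, bound it by $\rho^{-k/2}g_0$. Summing gives:

$$\sum_{k=1}^nE\big[(g_{k-1}+g_k)M_k^4\big]\le CG. \tag{11}$$

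The total decrease of $g_k$ is at most $g_0$ plus its total increase. Thus (10) yields $\sum_kE|g_k-g_{k-1}|\le C\eta G+g_0$. Since $|g_k-g_{k-1}|\le g_{k-1}$, the Cauchy–Schwarz inequality and (11) give:

$$V\le C\sqrt{(\eta G+g_0)G}\le C\kappa^{3/2}G+C_\kappa g_0. \tag{12}$$

Such variations control the correlation between weights and errors. Let $f_k$ be bounded and adapted, with $f_0$ deterministic. Let $E\zeta_k=0$ and $|E_j\zeta_k|\le B\rho^{k-j}M_j^2$ for $1\le j\le k$. Then $E[f_k\zeta_k]=\sum_{j=1}^kE[(f_j-f_{j-1})E_j\zeta_k]$, and therefore:

$$\Big|\sum_{k=1}^nE[f_k\zeta_k]\Big|\le\frac B{1-\rho}\sum_{j=1}^nE\big[|f_j-f_{j-1}|M_j^2\big]. \tag{13}$$

### 4.3 The cost of releasing a constraint

The function $\log(1+e^\ell)$ is convex and positive. Its derivative at $\ell_k$ is $g_k$, and its value at $\ell_0$ is at most $2g_0$. Hence $\sum_kg_k(\ell_k-\ell_{k-1})\ge-2g_0$, that is:

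$$\sum_{k=1}^ng_k\big(|\hat d_k|^2-\sigma_k\big)\le\kappa\sum_{k=1}^ng_k+\frac{2g_0}\eta. \tag{14}$$

To replace $\hat d_k$ by $d_k$, put $U=\kappa^{-1/2}$ and $\tilde u_k=u_k\mathbf 1\{|u_k|\le U\}$. Separating the cases $|\nu_k|\le|u_k|/8$ and $|\nu_k|>|u_k|/8$ shows that:

$$2|(u_k-\tilde u_k)^T\nu_k|\le\tfrac14|u_k|^2+1024\,|\nu_k|^4/U^2.$$

Moreover $\frac14|u_k|^2\le\frac12|d_k|^2+\frac12\gamma^2M_k^2$ and $|(d_k-u_k)^T\nu_k|\le C\gamma M_k^2$. Expanding $|d_k+\nu_k|^2$ then gives:

$$|\hat d_k|^2-\sigma_k\ge\tfrac12|d_k|^2+\zeta_k-2U|E_{k-h}\nu_k|-C\kappa M_k^4, \tag{15}$$

where:

$$\zeta_k=|\nu_k|^2-\sigma_k+2\tilde u_k^T(\nu_k-E_{k-h}\nu_k).$$

Applying $E_j$ to the last term of $\zeta_k$ gives zero if $j\le k-h$, and $2\tilde u_k^T(E_j\nu_k-E_{k-h}\nu_k)$ otherwise. By (5), inequality (13) therefore applies with $B=CU$, and $|\sum_kE[g_k\zeta_k]|\le CUV$. By (5), (10) and (11):

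$$U\sum_kE\big[g_k|E_{k-h}\nu_k|\big]\le CU\rho^{h/2}G\le C\kappa G .$$

Insert (15) into (14), take expectations, and use (11) and (12). We obtain:

$$V+\sum_{k=1}^nE\big[g_k|d_k|^2\big]\le C\kappa G+C_\kappa g_0. \tag{16}$$

Thus the mismatch energy let through is small compared with the time $G$ during which the constraint is released.

### 4.4 The cost of keeping a constraint

Let $\mathcal E=\sum_{k\le n}|d_k|^2$. We claim that:

$$Z:=\sum_{k=1}^nE\big[(2-g_k-g_{k-1})M_k^2\big]\le C_\kappa\Big(\log\frac1{g_0}+E[\mathcal E]\Big). \tag{17}$$

Burkholder's inequality [21] gives $\|\sum_lX_l\|_6^2\le C\sum_l\|X_l\|_6^2$ for martingale differences $X_l$. Put $S_k=\sum_{j\le k}(|\nu_j|^2-\sigma_j)$. By (5), the differences $(E_l-E_{l-1})S_k$, $0\le l\le k$, are bounded in $L^6$. Hence $\|S_k\|_6\le C\sqrt k$.

Using $|\hat d_k|^2\le(1+\iota)|\nu_k|^2+(1+1/\iota)|d_k|^2$ with $\iota=\kappa/(4\bar\sigma)$, we get for $k\le n$:

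$$\ell_k\ge\ell_0+\eta\big(\tfrac34\kappa k-2|S_k|-C_\kappa\mathcal E\big).$$

Consequently, with $\mathcal T=C_\kappa(\log(1/g_0)+\mathcal E)$ for a large enough $C_\kappa$:

$$1-g_k\le\mathbf 1\{k<\mathcal T\}+e^{-\eta\kappa k/4}+\mathbf 1\{|S_k|>\kappa k/8\}.$$

The last two terms have $L^2$ norm at most $C_\kappa(1+k)^{-3/2}$, so they contribute at most $C_\kappa$ to $Z$.

For the first term, put $S'_j=\sum_{l=0}^j(|\omega_l|^2-E|\omega_l|^2)$ and $S^*=\sup_{j\ge1}(S'_j-j)_+$. Then $E[S^*]\le\sum_jE|S'_j|^6/j^5\le C$. Also $\sum_{k=1}^jM_k^2\le C(j+S^*)$ for all $j\ge1$ simultaneously. Taking $j=\lceil\mathcal T\rceil$ proves (17).

### 4.5 Constraints combination

Fix $J$ and restore the block indices. Put:

$$G_J=\sum_{a\in J}G^a,\qquad Z_J=\sum_{a\notin J}Z^a,\qquad\mathcal E_J=\sum_{a\notin J}E[\mathcal E^a].$$

By convexity and $2|z^Tb|\le\sqrt\kappa|z|^2+|b|^2/\sqrt\kappa$, the difference $|x_k-\hat x_k|^2-|x_k-\hat x^J_k|^2$ is at most:

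$$\Big(\sum_I\lambda^I_k|z^I_k|^2-|z^J_k|^2\Big)+C\sqrt\kappa(1-\lambda^J_k)M_k^2+\frac2{\sqrt\kappa}\Big(\sum_I\lambda^I_k|b^I_k|^2+|b^J_k|^2\Big).$$

We sum the expectations of these three terms over $k\le n$.

*Third term.* For $a\notin I$ we have $\lambda^I_k\le g^a_k$. By (4) and (10):

$$\sum_k\sum_I\lambda^I_k|b^I_k|^2\le C\sum_a\sum_kg^a_k|d^a_k|^2 .$$

Use (16) for $a\in J$ and $g^a_k\le1$ for $a\notin J$. The third term contributes at most $C\sqrt\kappa\,G_J+C_\kappa(g_0+\mathcal E_J)$.

*Second term.* Since $1-\lambda^J_k\le\sum_{a\in J}g^a_k+\sum_{a\notin J}(1-g^a_k)$, it contributes at most $C\sqrt\kappa(G_J+Z_J)$ by (11).

*First term.* We have $|\lambda^I_k-\lambda^I_{k-1}|\le\sum_a|g^a_k-g^a_{k-1}|$. By (5) and (13), replacing each $|z^I_k|^2$ by its mean $\mathrm{tr}P^I_k$ costs at most $C\sum_aV^a$. This is at most $C\kappa G_J+C_\kappa g_0+CZ_J$, by (16) and $V^a\le Z^a$.

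The sets $I\not\subseteq J$ have total weight at most $\sum_{a\notin J}(1-g^a_k)$, and $1-\lambda^J_k\ge g^a_k$ for each $a\in J$. Therefore (B) gives, for $k\ge k_0$:

$$\sum_I\lambda^I_k(\mathrm{tr}P^I_k-\mathrm{tr}P^J_k)\le-\frac\mu q\sum_{a\in J}g^a_k+C\sum_{a\notin J}(1-g^a_k).$$

For $k<k_0$ the same bound holds without the negative term, and $g^a_k\le2^{k_0}g_0$.

Collecting the three terms:

$$R_n(\hat x;d)-R_n(\hat x^J;d)\le\Big(C\sqrt\kappa-\frac\mu q\Big)G_J+C_\kappa(g_0+Z_J+\mathcal E_J).$$

Fix $\kappa$ so that the first coefficient is negative, and set $g_0=\epsilon/C_\kappa$ with $C_\kappa\ge1$. For the complete set, $Z_J=\mathcal E_J=0$, which gives (2). For any other set, (17) gives (9). ∎

## 5 The exact price in Gaussian LDSS models

In this section the $\omega_k$ are Gaussian, $d$ is deterministic, and safety refers to all deterministic sequences. Assumption (B) is not needed.

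Put:

$$D_k=P^c_k-P^\emptyset_k,\qquad\xi_k=z_k-z^\emptyset_k,\qquad s_k=\hat x^\emptyset_k-\hat x^c_k=\xi_k-b^\emptyset_k .$$

The vector $\xi_k$ is a linear function of the centred data, and $z^\emptyset_k$ is independent of $\bar y_k$. Hence $\xi_k=E[z_k|\bar y_k]$ has covariance $D_k$. Since $z_k-\Phi_{k,j}z_j$ is independent of $\mathcal F_j$, we have for $j\le k$:

$$\mathrm{Cov}(\xi_k,\bar y_j)=\Phi_{k,j}\mathrm{Cov}(\xi_j,\bar y_j),\qquad\mathrm{Cov}(\xi_k,s_j)=\Phi_{k,j}D_j. \tag{18}$$

Write any filter as $\hat x_k=\hat x^c_k+\psi_k$. Its *saving* over the LCKF at time $k$ is:

$$\mathcal G_k=\mathrm{tr}P^c_k-E|\hat x_k-x_k|^2=E\big[2\xi_k^T\psi_k-|\psi_k|^2\big]. \tag{19}$$

The saving of the KF is $\mathrm{tr}D_k-|b^\emptyset_k|^2=E[2\,\mathrm{tr}D_k-|s_k|^2]$.

We use Stein's identity [14] in the following form. If $(\xi,s)$ is Gaussian, $E\xi=0$, and $f$ is locally Lipschitz with a polynomially bounded gradient, then $E[\xi f(s)]=\mathrm{Cov}(\xi,s)E[\nabla f(s)]$.

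### 5.1 From LCKF to KF

Choose $C_0>0$ with $\|\Phi_{k,j}D_j\|\le C_0\rho^{k-j}$, and put $\tau=12C_0/(1-\rho)^2$. With $Q_0=0$, consider the recursion:

$$L_k=L_{k-1}+2\,\mathrm{tr}D_k-|s_k|^2,\qquad Q_k=\rho Q_{k-1}+|s_k|^2, \tag{20a}$$

$$\tau\log\frac{\lambda_k}{1-\lambda_k}=L_k+\big(\tfrac12-\lambda_k\big)Q_k, \tag{20b}$$

$$\hat x_k=(1-\lambda_k)\hat x^c_k+\lambda_k\hat x^\emptyset_k. \tag{20c}$$

Equation (20b) has a unique root in $(0,1)$.

**Theorem 2.** *Assume (A) and Gaussian noises. Let $\epsilon>0$ and $L_0=\tau\log(e^{\epsilon/\tau}-1)$. For every deterministic $d$ and every $n$, the filter (20) satisfies:*

$$R_n(\hat x;d)\le\min\Big\{R^c_n+\epsilon,\ \ R_n(\hat x^\emptyset;d)+\tau\log\Big(1+\frac\tau\epsilon\Big)\Big\}.$$

Indeed, let $\mathrm{Ent}(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$ and:

$$\Psi(L,Q)=\max_{0\le\lambda\le1}\big\{\lambda L+\tfrac12\lambda(1-\lambda)Q+\tau\,\mathrm{Ent}(\lambda)\big\}.$$

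The maximizer at $(L_k,Q_k)$ is $\lambda_k$, and for $Q\ge0$:

$$\max(0,L)\le\Psi(L,Q)\le\tau\log\big(1+e^{(L+Q/2)/\tau}\big). \tag{21}$$

Write $\bar\lambda_k=\lambda_k(1-\lambda_k)$, and $\nabla_j$ for the gradient in $s_j$. Differentiating (20b) gives:

$$\nabla_j\lambda_k=\frac{\nabla_jL_k+(\frac12-\lambda_k)\nabla_jQ_k}{\tau/\bar\lambda_k+Q_k}.$$

Both $|\nabla_jL_k|$ and $|\nabla_jQ_k|$ are at most $2|s_j|$. Hence $|\nabla_j\lambda_k|\le3\bar\lambda_k|s_j|/\tau$. By (18), (19) and Stein's identity:

$$\mathcal G_k=E\Big[\lambda_k(L_k-L_{k-1})+\bar\lambda_k|s_k|^2+2\sum_{j\le k}s_k^T\Phi_{k,j}D_j\nabla_j\lambda_k\Big].$$

The last term has modulus at most:

$$\frac{6C_0\bar\lambda_k}\tau\sum_{j\le k}\rho^{k-j}|s_k||s_j|\le\frac{6C_0\bar\lambda_kQ_k}{\tau(1-\rho)}=\frac{1-\rho}2\bar\lambda_kQ_k .$$

By (20a), $2|s_k|^2-(1-\rho)Q_k\ge Q_k-Q_{k-1}$. Using $\lambda_k$ as a candidate in the maximum which defines $\Psi(L_{k-1},Q_{k-1})$, we obtain:

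$$\mathcal G_k\ge E\big[\lambda_k(L_k-L_{k-1})+\tfrac12\bar\lambda_k(Q_k-Q_{k-1})\big]\ge E\big[\Psi(L_k,Q_k)-\Psi(L_{k-1},Q_{k-1})\big]. \tag{22}$$

Summing and using (21) gives $\sum_{k\le n}\mathcal G_k\ge\max(0,E[L_n])-\epsilon$. The cumulative saving of the KF is $E[L_n]-L_0$. Finally, $\epsilon-L_0=-\tau\log(1-e^{-\epsilon/\tau})\le\tau\log(1+\tau/\epsilon)$. ∎

### 5.2 The smallest price

Define the price of $\epsilon$-safety as:

$$A(\epsilon)=\inf_{\hat x\ \epsilon\text{-safe}}\ \sup_{n,d}\ \big\{R_n(\hat x;d)-R_n(\hat x^\emptyset;d)\big\}.$$

Let $A_0(\epsilon)\le A(\epsilon)$ be the same quantity with the supremum restricted to $d=0$. Both infima run over all measurable $\epsilon$-safe filters.

**Theorem 3.** *Assume (A) and Gaussian noises, and let $r=\max_k\mathrm{rank}\,D_k$.*

*(a) If $r\ge3$, then $A(0)<\infty$.*

*(b) Let $r\in\{1,2\}$. Suppose that $D_k\to D$ with $\mathrm{rank}\,D=r$, that $\Phi_k\to\Phi$, and that $\Phi$ and all the $\Phi_k$ are invertible. Let $\varphi\in(0,1)$ be the modulus of the determinant of $\Phi$ restricted to the range of $D$. Then, as $\epsilon\to0$:*

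$$A_0(\epsilon)\sim A(\epsilon)\sim\frac{\mathrm{tr}D}{\log(1/\varphi)}\times\begin{cases}\frac12\log(1/\epsilon),&r=1,\\[2pt]\log\log(1/\epsilon),&r=2.\end{cases}$$

To treat both ranks together, put:

$$\mathrm{cap}_1(\epsilon)=\sqrt\epsilon,\qquad\mathrm{cap}_2(\epsilon)=\frac1{1+\log(1/\epsilon)}.$$

The proof shows that an allowance $\epsilon$ can first be converted into a saving of order $\mathrm{cap}_r(\epsilon)$. This saving can then grow by a factor close to $1/\varphi$ per step, and no faster. Until it is of order one, the filter stays near the LCKF and loses about $\mathrm{tr}D$ per step.

We first reduce case (b) to dimension $r$. By (18), $\Phi_k$ maps the range of $D_{k-1}$ into that of $D_k$. Since the $\Phi_k$ are invertible, there are $r$-dimensional spaces $\mathcal V_k=\Phi_k\mathcal V_{k-1}$ which contain the range of $D_k$ and equal it from some time $k_1$ on. They converge to the range of $D$, which is therefore invariant under $\Phi$. Also $\varphi<1$ by (4).

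As $\xi_k\in\mathcal V_k$, projecting $\psi_k$ on $\mathcal V_k$ can only increase (19). We may thus use orthonormal coordinates on each $\mathcal V_k$. In these coordinates (18) still holds, $|\det\Phi_k|\to\varphi$, and $D_k\ge D_*I$ for $k\ge k_1$ and some scalar $D_*>0$.

### 5.3 Lower bound

Let a filter be $\epsilon$-safe, with $\epsilon\le1/2$. By (6), for each $a\in\mathbb R^r$ some mismatch shifts the mean of $\bar y_k$ by $\mathrm{Cov}(\bar y_k,\xi_k)a$. Denote the corresponding expectation by $E_{k,a}$ and the saving at time $k$ by $\mathcal G_k(a)$. Under this shift $\xi_k=s_k-D_ka$, and the density of $\bar y_k$ relative to its nominal law is:

$$\exp\big(a^Ts_k-\tfrac12a^TD_ka\big). \tag{23}$$

By (18), the same mismatch shifts $\bar y_j$ with parameter $\Phi_{k,j}^Ta$. Safety therefore implies:

$$\sum_{j=1}^k\mathcal G_j(\Phi_{k,j}^Ta)\ge-\epsilon\quad\text{for all }a. \tag{24}$$

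Safety also makes $E_{k,a}|\psi_k|^2$ bounded in $a$. Differentiating (23) shows that $\bar\psi(a)=E_{k,a}[\psi_k]$ is smooth, with $\mathrm{div}\,\bar\psi=E_{k,a}[\xi_k^T\psi_k]$. For a compactly supported Lipschitz function $u$, integration by parts and Jensen's inequality give:

$$\int u^2\Big(\mathcal G_k+\tfrac12E_{k,a}|\psi_k|^2\Big)da\le\int\Big(-4u\,\nabla u^T\bar\psi-\tfrac12u^2|\bar\psi|^2\Big)da\le8\int|\nabla u|^2da. \tag{25}$$

Let $u_0$ be such a function, equal to one on the unit ball, and integrate (24) against $u_0(\Phi_{k,1}^Ta)^2$. In term $j$, substitute $a'=\Phi_{k,j}^Ta$ and apply (25) at time $j$ to $u(a')=u_0(\Phi_{j,1}^Ta')$. The resulting bound is:

$$8\,|\det\Phi_{k,1}|^{-1}\,\|\Phi_{j,1}\|^2\int|\nabla u_0|^2 .$$

Sum over $j$ using (4), and keep the extra term of (25) for $j=k$:

$$\int u_0(\Phi_{k,1}^Ta)^2\,E_{k,a}|\psi_k|^2\,da\le\frac C{|\det\Phi_{k,1}|}\int\big(|\nabla u_0|^2+\epsilon u_0^2\big). \tag{26}$$

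The weight on the left equals one on a fixed ball around zero. On that ball, the average of (23) at $a$ and $-a$ is at least $\exp(-\frac12a^TD_ka)\ge C^{-1}$. The left side is thus at least $C^{-1}E_{k,0}|\psi_k|^2$.

If $r=1$, let $u_0$ decrease linearly to zero over a length $\epsilon^{-1/2}$. If $r=2$, take $u_0(a)=(1-4\log|a|/\log(1/\epsilon))_+$ for $|a|\ge1$. In both cases the integral on the right of (26) is at most $C\,\mathrm{cap}_r(\epsilon)$. Hence:

$$E_{k,0}|\psi_k|^2\le C\,\mathrm{cap}_r(\epsilon)/|\det\Phi_{k,1}| .$$

Fix $\varphi'\in(0,\varphi)$ and put $n=\lfloor\log\mathrm{cap}_r(\epsilon)/\log\varphi'\rfloor$. Then $E_{k,0}|\psi_k|^2\le C_{\varphi'}(\varphi')^{n-k}$ for $k\le n$. The nominal loss to the KF satisfies:

$$\sum_{k\le n}E_{k,0}|\psi_k-\xi_k|^2\ge\sum_{k\le n}\Big(\mathrm{tr}D_k-2\sqrt{\mathrm{tr}D_k\,E_{k,0}|\psi_k|^2}\Big)\ge\sum_{k\le n}\mathrm{tr}D_k-C_{\varphi'} .$$

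Letting $\epsilon\to0$ and then $\varphi'\uparrow\varphi$ proves the lower bound on $A_0$ in (b).

### 5.4 Upper bound

Fix $\theta\in(0,1/2)$, with $\theta<1-\varphi$ in case (b). We build a filter up to a deterministic time $m$. Its cumulative saving will never fall below $-\epsilon$, and it will satisfy, for every $d$:

$$\sum_{k\le m}\mathcal G_k\ge-\epsilon+\varpi\,E\exp\Big(-\frac\theta\tau\sum_{j\le m}|s_j|^2\Big), \tag{27}$$

where $\varpi>0$ does not depend on $\epsilon$. The recursion (20) then takes over.

Take $\psi_k=0$ for $k<k_1$. Put $\varsigma^2=\theta D_*/(17\tau)$ and, for $k\ge k_1$:

$$t_k=\varsigma D_k^{-1/2}s_k,\qquad\psi_k=\varsigma D_*D_k^{-1/2}X_k(t_k).$$

The vector field $X_k$ may depend on statistics which are independent of $\xi_k$. Conditioning on them, Stein's identity gives:

$$\mathcal G_k\ge\varsigma^2D_*\,E\big[2\,\mathrm{div}X_k(t_k)-|X_k(t_k)|^2\big]. \tag{28}$$

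In case (a), $k_1$ is any time at which $D_{k_1}$ has rank $r$. We then use (28) at that time only, on the range of $D_{k_1}$, with $D_*$ its smallest positive eigenvalue.

**The first saving.** For small $\delta>0$ there is a Lipschitz field on $\mathbb R^r$, $r=1,2$, such that:

$$2\,\mathrm{div}X-|X|^2\ge\mathrm{cap}_r(\delta)\,e^{-|t|^2}-\delta. \tag{29}$$

If $r=1$, take $X=\sqrt\delta\tanh t$ and use $\cosh t\le e^{t^2/2}$. If $r=2$, take:

$$X=\frac{f(p)\,t}{1+|t|^2},\qquad p=\log(1+|t|^2),\qquad f(p)=\frac1{1+(\log(1/\delta)-p)_+}.$$

Then:

$$2\,\mathrm{div}X-|X|^2=\frac{4f+(4f'-f^2)|t|^2}{(1+|t|^2)^2}.$$

We have $f'=f^2$ for $p<\log(1/\delta)$, and beyond that point the negative term is at least $-e^{-p}\ge-\delta$. Since $f\ge\mathrm{cap}_2(\delta)$ and $4(1+|t|^2)^{-2}\ge e^{-|t|^2}$, (29) follows. We use this field at time $k_1$ with $\delta=\epsilon/(\varsigma^2D_*)$.

If $r\ge3$, the James–Stein type field $X=t/(1+|t|^2)$ gives:

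$$2\,\mathrm{div}X-|X|^2=\frac{2r+(2r-5)|t|^2}{(1+|t|^2)^2}\ge e^{-|t|^2}.$$

In case (a), inequality (27) thus holds with $\epsilon=0$, $m=k_1$ and $\varpi=\varsigma^2D_*$.

**Amplification in case (b).** For $k>k_1$ define:

$$\Theta_k=D_{k-1}^{1/2}\Phi_k^TD_k^{-1/2},\qquad\beta_k=t_{k-1}-\Theta_kt_k .$$

By (18), $\mathrm{Cov}(\beta_j,\xi_k)=0$ for all $k_1<j\le k$. Hence $X_k$ may depend on these $\beta_j$. The matrix $\Theta_k$ is the cross-covariance of two whitened vectors, so $\|\Theta_k\|\le1$. It is invertible and $|\det\Theta_k|\to\varphi$, so the inverses are bounded.

We claim that there is a constant $B$ such that, for each $\Theta=\Theta_k$ and each $\beta$, some smooth field $Y(t)=Y_k(t;\beta)$ satisfies:

$$2\,\mathrm{div}\,Y=\frac{e^{-|t|^2}}{|\det\Theta|}-e^{-|\Theta t+\beta|^2},\qquad|Y|^2\le Be^{4|\beta|^2}e^{-|\Theta t+\beta|^2}. \tag{30}$$

Indeed, for $\vartheta\in[0,1]$ let $p_\vartheta$ be the Gaussian density with mean and covariance:

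$$\mu_\vartheta=-(1-\vartheta)\Theta^{-1}\beta,\qquad\Sigma_\vartheta=\tfrac12\big[(1-\vartheta)(\Theta^T\Theta)^{-1}+\vartheta I\big].$$

With dots for derivatives in $\vartheta$, we have $\dot p_\vartheta=\mathrm{div}(\frac12\dot\Sigma\nabla p_\vartheta-\dot\mu p_\vartheta)$. The identity in (30) therefore holds for:

$$Y=\frac{\pi^{r/2}}{2|\det\Theta|}\int_0^1\big(\tfrac12\dot\Sigma\nabla p_\vartheta-\dot\mu p_\vartheta\big)\,d\vartheta .$$

Since $\frac12I\le\Sigma_\vartheta\le\frac12(\Theta^T\Theta)^{-1}$, the integrand has norm at most $C(1+|\beta|)\exp(-\frac34|\Theta t+\beta-\vartheta\beta|^2)$. The bound in (30) follows from $|x|^2\le\frac32|x-y|^2+3|y|^2$, with $x=\Theta t+\beta$ and $y=\vartheta\beta$.

Now put $\alpha_{k_1}=\mathrm{cap}_r(\delta)$ and:

$$\alpha_k=\frac{(1-\theta)\alpha_{k-1}}{|\det\Theta_k|},\qquad\Pi_k=\exp\Big(-4\sum_{k_1<j\le k}|\beta_j|^2\Big),\qquad W_k=\alpha_k\Pi_ke^{-|t_k|^2}.$$

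Let $m$ be the first time at which $\alpha_m>\theta/B$. As $\epsilon\to0$:

$$m\sim\frac{\log(1/\mathrm{cap}_r(\epsilon))}{\log((1-\theta)/\varphi)}. \tag{31}$$

For $k_1<k\le m$ choose $X_k(t)=(1-\theta)\alpha_{k-1}\Pi_kY_k(t;\beta_k)$. Since $\Theta_kt_k+\beta_k=t_{k-1}$, (30) gives:

$$2\,\mathrm{div}X_k(t_k)\ge W_k-(1-\theta)W_{k-1},\qquad|X_k(t_k)|^2\le B\alpha_{k-1}W_{k-1}\le\theta W_{k-1}.$$

By (28), $\mathcal G_k\ge\varsigma^2D_*E[W_k-W_{k-1}]$. Together with (29), the cumulative saving at each time $k_1\le k\le m$ is at least $-\epsilon+\varsigma^2D_*E[W_k]$. Finally:

$$|t_m|^2+4\sum_{k_1<j\le m}|\beta_j|^2\le17\sum_{j=k_1}^m|t_j|^2\le\frac\theta\tau\sum_{j\le m}|s_j|^2,$$

which proves (27) with $\varpi=\varsigma^2D_*\theta/B$.

**Continuation.** For $k>m$ use (20), in the original coordinates, with $Q_m=\sum_{j\le m}\rho^{m-j}|s_j|^2$ and:

$$L_m=\tau\log\frac\varpi\tau-\theta\sum_{j\le m}|s_j|^2-\frac{Q_m}2 .$$

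As $2\theta+1\le2$, we still have $|\nabla_jL_k|\le2|s_j|$. Thus (22) holds for $k>m$. By (21), $E[\Psi(L_m,Q_m)]$ is at most the last term of (27). Therefore:

$$\sum_{k\le n}\mathcal G_k\ge-\epsilon+\max(0,E[L_n])\quad\text{for }n\ge m,$$

and the filter is $\epsilon$-safe. For $n\ge m$, its loss to the KF is at most:

$$\epsilon+\sum_{j\le m}\big(\mathrm{tr}D_j-|b^\emptyset_j|^2\big)-E[L_m]\le\epsilon+(1+\theta)\sum_{j\le m}\mathrm{tr}D_j+C_\theta .$$

Here we used $E|s_j|^2=\mathrm{tr}D_j+|b^\emptyset_j|^2$: the total coefficient of $|b^\emptyset_j|^2$ is $\theta+\rho^{m-j}/2-1\le0$. For $n<m$, the loss is at most $\epsilon+\sum_{j\le n}\mathrm{tr}D_j$.

This proves (a). In case (b), use (31), then let $\epsilon\to0$ and $\theta\to0$. The result matches the lower bound of Section 5.3. ∎

## 6 Illustrative examples

### 6.1 Errors in the system matrices

Consider norm-bounded uncertainties of the kind discussed in [1, §6]:

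$$x_k=(F+A_1B_kA_3)x_{k-1}+w_{k-1},\qquad y_k=(H+A_2B'_kA_3)x_k+v_k,$$

where $B_k$ and $B'_k$ are unknown deterministic matrices of norm at most $\bar b\le1$. This is (1) with:

$$T_k=[A_1\ \ 0],\qquad\Delta_k=[HA_1\ \ A_2],\qquad d_k=(B_kA_3x_{k-1},\ B'_kA_3x_k).$$

Let $u_k$ be the value of $d_k$ obtained by setting $\omega_l=0$ for all $l>k-h$. The two trajectories differ during at most $h$ steps, so $|d_k-u_k|\le C_h\bar bM_k$.

Under (A) and (B), Theorem 1 therefore applies for all sufficiently small $\bar b$. No stability of $F$ is required, and $d_k$ may grow exponentially. With one block for $F$ and one for $H$, the filter pays at each step only for the matrix that is actually wrong.

Some smallness condition is necessary. Take $x_k=w_{k-1}$ and $y_k=x_k+v_k+d_k$, with independent standard Gaussian noises. Then $R^c_n=n$, while the KF has nominal cumulative MSE $n/2$. The mismatch $d_k=-2x_k$ turns the law of $(x,y)$ into that of $(-x,y)$. Thus $R_n(\hat x;0)+R_n(\hat x;d)\ge2n$ for every filter. A filter which is $\epsilon$-safe against this mismatch loses at least $n/2-\epsilon$ to the KF.

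### 6.2 Tracking with a suspect sensor

Let $F$ be a Jordan block of size $p$ with eigenvalue one, and let all noise components be independent standard Gaussians. Two sensors measure the first coordinate, and the second sensor has an arbitrary deterministic error $d_k$. The LCKF is the KF based on the first sensor alone. Both Riccati recursions converge, and $\Phi_k$ and $\Phi$ are invertible.

Here $r=\mathrm{rank}\,D=p$. Indeed, subtracting the two error recursions gives:

$$D=\Phi D\Phi^T+(K^\emptyset-K^c)S(K^\emptyset-K^c)^T,$$

where $S>0$ is the limiting innovation covariance of the KF. The two columns of $K^\emptyset$ are equal and the second column of $K^c$ is zero. The range of $D$ thus contains the first column of $K^c$. Being invariant under $\Phi$, it is also invariant under $F$. That column has a nonzero last entry because $\Phi$ is stable, so the range is the whole space.

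For a random walk ($p=1$) one finds $D=(\sqrt5-\sqrt3)/2$ and $\varphi=(3-\sqrt5)/2$. The LCKF loses about $0.252\,n$ to the KF over $n$ nominal steps. By Theorem 3, the smallest total loss of an $\epsilon$-safe filter is:

$$A(\epsilon)\sim\frac{D}{2\log(1/\varphi)}\log\frac1\epsilon\approx0.131\log\frac1\epsilon .$$

In particular, the order $\log(1/\epsilon)$ in Theorems 1 and 2 cannot be improved in general. For constant-velocity tracking ($p=2$) the price has order $\log\log(1/\epsilon)$. For constant-acceleration tracking ($p=3$) it is finite at $\epsilon=0$.

The guarantee has to be cumulative. Suppose that a filter has a finite total nominal loss to the KF. Then $\psi_k-s_k\to0$ in nominal probability. The densities (23) are bounded in $L^2$ for fixed $a$, so the same convergence holds under the shifted laws. Hence $\liminf_kE_{k,a}|\psi_k-\xi_k|^2\ge|Da|^2$ for every $a$, and the worst-case MSE at a single time is unbounded as $k\to\infty$. Inequality (2) states that any such excess is covered, up to $\epsilon$, by earlier savings.

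## 7 Conclusion

Under assumptions (A) and (B), the cumulative protection of the LCKF can be kept up to any $\epsilon>0$, while unneeded constraints cost only $O(\log(1/\epsilon))$ over an infinite horizon. This holds for mismatches of any size which depend weakly on the latest noise samples. For Gaussian noises and deterministic mismatch, under the conditions of Theorem 3, the smallest price is governed by the rank of the covariance gap and, in ranks one and two, by its trace and by a determinant of the LCKF error dynamics. Two questions remain open: the exact price when these dynamics are singular, and whether Theorem 1 can be achieved with a number of filters polynomial in $q$.
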